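# Worst-Case Variation of the Discounted Value: Linear for Robust Markov Chains, Exponential for $L_\infty$ Robust MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a robust Markov decision process (RMDP), an agent chooses actions and an adversarial environment chooses transition probabilities from uncertainty sets. Robust Markov chains (RMCs) are the one-player case, and they include all finite MDPs. Strongly polynomial analyses of robust policy iteration fix the discount factor. We ask how much can change as the discount factor runs through $[0,1)$, measured by the total variation of the normalized value for costs in $[0,1]$.

We prove that in every RMC with $n$ states and arbitrary compact uncertainty sets, the variation at each state is at most $2n+1$. This is optimal up to an additive constant. To our knowledge, even finiteness was not known in this generality. We deduce that $O(n^2\varepsilon^{-2}\log(2/\varepsilon))$ policies, each switching at most once between positional policies, include an $\varepsilon$-optimal policy for every discount factor.

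For $(s,a)$-rectangular RMDPs with finitely many agent actions, the variation is finite but can be exponential. We construct two-action $L_\infty$ RMDPs, with probabilities of exponential bit length, whose value swings between almost $0$ and almost $1$ a total of $2^{\Omega(n)}$ times.

## 1 Introduction

**Robust Markov decision processes.** The transition probabilities of a Markov decision process (MDP) are usually estimates. An RMDP replaces each estimate by a set of candidates and evaluates the agent against the worst of them (Iyengar, 2005; Nilim and El Ghaoui, 2005). Fixing the agent's policy leaves an RMC, in which only the environment makes decisions. An RMC can therefore be viewed as a finite-state MDP whose action sets may be infinite.

**Discounted-sum payoff and time scales.** A discount factor $\gamma$ determines a *horizon* $h=1/(1-\gamma)$. The *normalized value* $v_h$ is the optimal discounted cost divided by $h$, and it measures the cost per step over about $h$ steps. As $h$ grows, rarer transitions start to matter, and $v_h$ may rise and fall many times. We regard the dyadic intervals $[2^i,2^{i+1}]$ on which it moves noticeably as the time scales of the model.

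**Motivation.** Asadi et al. (2026a) proved that policy iteration is strongly polynomial for $L_\infty$ RMDPs at a fixed discount factor. Their central observation is that the probability discrepancies met by the algorithm occupy only polynomially many dyadic intervals, whatever the numerical data. We ask for the same kind of count in the parameter that they keep fixed. There are three reasons to want it:

- It tells us how many essentially different planning problems one model contains.
- The discount factor is often a modeling choice, so one would like a short list of policies that serves every choice.
- Bounded variation of $h\mapsto v_h$ is the standard hypothesis that links discounted, finite-horizon and long-run values (Mertens and Neyman, 1981; Neyman, 2003).

**Previous results.** In a finite MDP, each positional policy has a value that is a rational function of $\gamma$ (Blackwell, 1962). This bounds the variation in terms of the number of policies, which is exponential. Finite variation is also known for finite stochastic games (Bewley and Kohlberg, 1976) and for models definable in an o-minimal structure (Bolte et al., 2015; Grand-Clément et al., 2023). These arguments give no polynomial bound in $n$. For one player with arbitrary action sets, $v_h$ is known to converge (Dynkin and Yushkevich, 1979; Renault, 2011), but convergence does not imply finite variation.

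**Main question.** Is the number of time scales bounded by a polynomial in the size of the state and action spaces, independently of the transition probabilities and uncertainty sets?

**Our contributions.** The answer is yes for RMCs and no for RMDPs. For costs in $[0,1]$, the variation at a state of an $n$-state RMC is at most $2n+1$. No convexity, definability or ergodicity is needed, and the number of choices does not enter. For $L_\infty$ RMDPs with two actions, the worst case is $2^{\Theta(n)}$. Thus RMCs and RMDPs, which both admit strongly polynomial bounds for $L_\infty$ sets at a fixed discount factor, are exponentially far apart when it varies. Our results are structural, and we make no running-time claims.

**Technical contributions.**

- For RMCs, we prove a maximum principle. The state whose value falls most between horizons $h_1<h_2$ has, at $h_1$, its lowest value over all horizons up to $h_1$ (Lemma 2). Every fall can therefore be charged to one of $n$ running minima.
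- A second maximum argument shows that one policy, with at most one switch, is nearly optimal across an arbitrarily long range of horizons in which little changes. This gives the short list of policies.
- The same tools give data-independent bounds for finite-horizon values, relative values and partially observable MDPs.
- For RMDPs, we let the two players repeatedly fold the logarithm of the horizon, using minima and maxima of small exit probabilities. A feedback loop turns the result into a change of the value by almost $1$.

**Related works.** Strong polynomiality at a fixed discount factor was proved for policy iteration on MDPs by Ye (2011) and on turn-based games by Hansen et al. (2013). Asadi et al. (2026b) and Zhong and Ye (2026) sharpen the robust bounds and treat further uncertainty sets. Suilen and Pérez (2026) solve rational polyhedral $(s,a)$-rectangular RMDPs in polynomial time with the discount factor in the input. These results concern one discount factor at a time.

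For Markov chains with rare transitions, a hierarchy of linearly many time scales is classical (Freidlin and Wentzell, 1984). Our policies follow the pattern of Renault (2011): first move, then secure a payoff at all horizons in a range. Our lower bound balances two small exit rates, as do the games with infinite action or belief spaces whose values fail to converge (Vigeral, 2013; Sorin and Vigeral, 2015; Ziliotto, 2016). Repeated folding is a standard source of exponentially many oscillations (Telgarsky, 2016).

## 2 Preliminaries and Model Description

**Notation.** The state set is $\mathcal S=\{1,\dots,n\}$, and $\Delta(\mathcal S)$ is the set of distributions on it. Inequalities between vectors are coordinatewise. A scalar added to a vector is added to every coordinate. We parametrize the discount factor by the horizon $h\in[1,\infty)$, with $\gamma=1-1/h$.

**Robust MCs.** An RMC assigns to each state $s$ a nonempty compact set $\mathcal U(s)\subseteq[0,1]\times\Delta(\mathcal S)$. At $s$, the environment picks $(c,p)\in\mathcal U(s)$, the cost $c$ is incurred, and the next state is drawn from $p$. The environment maximizes
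$$\mathbb E\Big[(1-\gamma)\sum_{t\ge0}\gamma^t c_t\Big].$$
A *positional* policy $\tau$ picks one element of each $\mathcal U(s)$. We write $v_h^\tau$ for its value vector and $v_h$ for the optimal value vector. Finite sets $\mathcal U(s)$ give the usual MDPs, and replacing $c$ by $1-c$ covers minimization.

**Robust Markov decision processes.** An RMDP has a finite action set $\mathcal A$ and nonempty compact sets $\mathcal U(s,a)\subseteq[0,1]\times\Delta(\mathcal S)$. The agent picks $a$ and minimizes. The environment then picks from $\mathcal U(s,a)$, with no constraint linking different pairs $(s,a)$. This is $(s,a)$-rectangularity. Following Asadi et al. (2026a), an *$L_\infty$ RMDP* has state costs, successor sets, nominal distributions and radii, with
$$\mathcal U(s,a)=\{c(s)\}\times\{p\in\Delta(\mathit{Succ}(s,a)):\|p-\hat P_{s,a}\|_\infty\le\delta_{s,a}\}.$$

We use the following standard facts (Puterman, 1994; Iyengar, 2005). The Bellman operator
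$$(\mathcal T_hx)(s)=\min_{a\in\mathcal A}\ \max_{(c,p)\in\mathcal U(s,a)}\Big\{\frac ch+\Big(1-\frac1h\Big)p^\top x\Big\}$$
is a $(1-1/h)$-contraction in $\|\cdot\|_\infty$. Its fixed point $v_h\in[0,1]^n$ is the value, also when policies may depend on the history. Both players have positional policies that are optimal at all states. For an RMC the minimum is absent.

**Policy types.** A *one-switch* policy follows a positional policy until it first visits a set $F\subseteq\mathcal S$, possibly at time $0$. From then on it follows a positional policy determined by the state at which it entered $F$. Positional policies are a special case.

A *finite-memory* policy is a deterministic policy implemented by a finite automaton that reads the history. A one-switch policy needs at most $n+1$ memory states.

An *$\varepsilon$-cover* is a set of policies of one player that contains, for every $h\ge1$, a policy whose value is within $\varepsilon$ of $v_h$ at all states.

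**Problem statement.** For a scalar or vector function $h\mapsto x_h$, let
$$\operatorname{Var}(x)=\sup_{1\le h_0<\dots<h_N}\ \sum_{i=1}^N\|x_{h_i}-x_{h_{i-1}}\|_\infty .$$
Call a scale $i\in\{0,1,\dots\}$ *$\varepsilon$-active at $s$* if $|v_h(s)-v_{h'}(s)|\ge\varepsilon$ for some $h,h'\in[2^i,2^{i+1}]$. At most $\operatorname{Var}(v(s))/\varepsilon$ scales are $\varepsilon$-active at $s$. We seek bounds on the variation and on the size of covers that do not depend on the numerical data.

## 3 Overview: Variation Across Horizons

Theorems A and B are proved in Section 4, and Theorem C in Section 5.

**Theorem A (Linear variation for RMCs).** *In every RMC with $n$ states,*
$$\operatorname{Var}(v(s))\le 2n+1\quad\text{for every state } s.$$
*Hence $\operatorname{Var}(v)\le n(2n+1)$, and at most $(2n+1)/\varepsilon$ scales are $\varepsilon$-active at any given state.*

**Theorem B (Few policies for all discount factors).** *For every $\varepsilon\in(0,1)$, every RMC with $n$ states has an $\varepsilon$-cover consisting of $O(n^2\varepsilon^{-2}\log(2/\varepsilon))$ one-switch policies.*

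**Theorem C (Exponential variation for RMDPs).**

1. *In every RMDP with $n$ states and $m$ actions, $\operatorname{Var}(v(s))\le(2n+1)m^n$ for every state $s$.*
2. *Let $k\ge1$ and $\varepsilon\in(0,1/2)$. There is a rational $L_\infty$ RMDP with $n=6k+5$ states, two actions, and costs and radii in $\{0,1\}$, that has a state $o$ and horizons $h_1<\dots<h_{2^k}$ with*
$$v_{h_i}(o)\le\varepsilon\ \text{ for odd } i,\qquad v_{h_i}(o)\ge1-\varepsilon\ \text{ for even } i.$$

The models in part 2 are turn-based stochastic games. Their probabilities have $O(2^k\log(1/\varepsilon))$ bits. They rule out a bound polynomial in $n$ and $m$, but not a bound polynomial in the input length.

## 4 Robust Markov Chains

Fix an RMC with $n$ states. We first record how the value of a single policy depends on the horizon. The proof is in Appendix A.

**Lemma 1.** *Let $\tau$ be a positional policy with cost vector $c$ and transition matrix $P$. Put $Q=P-I$ and $R_h=(I-(h-1)Q)^{-1}$. For $1\le h\le h'$, the following hold.*

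- *(a) $R_h$ is stochastic, $v_h^\tau=R_hc$, and $v^\tau_h-v^\tau_{h'}=-(h'-h)R_hQv^\tau_{h'}$.*
- *(b) For every vector $x$ and state $s$, $(R_hQx)(s)\le\big(\max_{s'}x(s')-x(s)\big)/h$.*
- *(c) Both $\|v_h^\tau-v_{h'}^\tau\|_\infty$ and $\|v_h-v_{h'}\|_\infty$ are at most $(h'-h)/h$.*

The main step compares the optimal values at three horizons. The policy that is optimal at the middle horizon is available at the other two. With only one player, this gives an inequality in the useful direction on both sides.

**Lemma 2 (Three-horizon inequality).** *Let $1\le h_0\le h_1<h_2$. Put $d=v_{h_1}-v_{h_2}$ and $D=\max_sd(s)$. For every state $s$,*
$$v_{h_0}(s)-v_{h_1}(s)\ \ge\ \frac{h_1-h_0}{h_2-h_1}\Big(d(s)-\frac{h_2-h_0}{h_0}\big(D-d(s)\big)\Big).\tag{1}$$
*In particular, if $d(s)=D\ge0$, then $v_{h_0}(s)\ge v_{h_1}(s)$ for all $h_0\in[1,h_1]$.*

*Proof.* Let $\tau$ be optimal at $h_1$, and use the notation of Lemma 1. The Bellman equations at $h_1$ and $h_2$ give
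$$(I-(h_1-1)Q)\,v_{h_1}=c,\qquad (I-(h_2-1)Q)\,v_{h_2}\ge c .$$
Subtracting yields
$$(I-(h_2-1)Q)\,d\ \le\ -(h_2-h_1)\,Qv_{h_1}.\tag{2}$$
We now use $v_{h_0}\ge v^\tau_{h_0}$ and Lemma 1(a), followed by (2) and the nonnegativity of $R_{h_0}$:
$$
\begin{aligned}
v_{h_0}-v_{h_1}&\ \ge\ -(h_1-h_0)R_{h_0}Qv_{h_1}\\
&\ \ge\ \frac{h_1-h_0}{h_2-h_1}\,R_{h_0}(I-(h_2-1)Q)\,d\\
&\ =\ \frac{h_1-h_0}{h_2-h_1}\,\big(d-(h_2-h_0)R_{h_0}Qd\big).
\end{aligned}
$$
Lemma 1(b), applied to $d$, gives (1). ∎

A state may rise and fall repeatedly. By Lemma 2, whenever it falls, some state falls at least as far, starting from its own lowest value so far. This suggests the following potential.

**Definition 3 (Potential function).** The *running minimum* at $s$ is $f_h(s)=\min_{1\le h'\le h}v_{h'}(s)$. The *potential* is $\Phi(h)=\sum_sf_h(s)\in[0,n]$.

**Lemma 4.** *For all $h_1<h_2$,*
$$\max_s\big(v_{h_1}(s)-v_{h_2}(s)\big)^+\le\Phi(h_1)-\Phi(h_2).$$

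*Proof.* Every running minimum is nonincreasing in $h$, so we may assume that the left side is some $D>0$. Let $s$ attain it. Lemma 2 gives $f_{h_1}(s)=v_{h_1}(s)$, and by definition $f_{h_2}(s)\le v_{h_2}(s)$. So the term of $\Phi$ indexed by $s$ decreases by at least $D$, and no other term increases. ∎

*Proof of Theorem A.* Fix a state $s$ and horizons $h_0<\dots<h_N$. By Lemma 4, the decreases along the sequence $v_{h_i}(s)$ add up to at most $\Phi(h_0)-\Phi(h_N)\le n$. The sum of the increases minus the sum of the decreases is $v_{h_N}(s)-v_{h_0}(s)\le1$. The total is therefore at most $2n+1$. Summing over states bounds $\operatorname{Var}(v)$. ∎

The first bound is sharp up to an additive constant, and the second up to a constant factor. The examples are in Appendix B.

**Proposition 5.** *Let $n\ge3$. Over finite MDPs with $n$ states, the supremum of $\operatorname{Var}(v(s))$ is at least $2n-4$, and the supremum of $\operatorname{Var}(v)$ is at least $\lfloor n^2/4\rfloor$.*

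**From values to policies.** Theorem A splits $[1,\infty)$ into few intervals on which $v_h$ is almost constant, but these intervals can be arbitrarily long. A policy that is optimal at the left end may accumulate risk over time. A policy that is optimal at the right end may act too slowly for the left end. We therefore track what a single policy can secure over a whole range.

**Definition 6 (Guarantee).** The *guarantee* of a state $s$ up to horizon $h$ is
$$g_h(s)=\max_{\tau\text{ positional}}\ \min_{1\le h'\le h}v^\tau_{h'}(s).$$

The maximum exists by compactness and continuity, and $g_h(s)$ is nonincreasing in $h$. The guarantee of a state can be far below its value. However, the environment can quickly reach states whose guarantees are, on average, almost as large as that value.

**Lemma 7.** *Let $b\ge1$ and $\eta>0$, and let $\ell\in[0,1]^n$ satisfy $\ell\ge g_b-\eta$. There are a positional policy $\rho$ and a set $F\subseteq\mathcal S$ with the following property. Under $\rho$, from every initial state $s$, the hitting time $T$ of $F$ and the state $s_T$ reached satisfy*
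$$\mathbb E[T]\le b/\eta,\qquad \mathbb E[\ell(s_T)]\ge v_b(s)-2\eta .$$

**Proof sketch.** Consider the stopping problem that pays $\ell$ on stopping and charges $\eta/b$ per step, and let $w$ be its value. At a state maximizing $v_b-w$, Lemma 1 shows that the guarantee is at least $v_b-\eta$. Hence $w\ge v_b-2\eta$ everywhere. The full proof is in Appendix C. ∎

**Proof sketch of Theorem B.** Put $\eta=\varepsilon/4$. There are $O(n^2/\eta)$ intervals on which both $v_h$ and $g_h$ are almost constant. On an interval starting near $b$, follow $\rho$ until it reaches $F$, then switch to a policy that secures the guarantee. This serves every horizon of the interval beyond $b/\eta^2$. A geometric grid of positional policies serves the rest. The full proof is in Appendix D. ∎

The same proof shows that each uncertainty set can be replaced by polynomially many of its points, for all discount factors at once.

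**Corollary 8.** *For every $\varepsilon\in(0,1)$, there are subsets $\mathcal U'(s)\subseteq\mathcal U(s)$, each of size $O(n^2\varepsilon^{-2}\log(2/\varepsilon))$, such that the value $v'_h$ of the resulting finite MDP satisfies $v_h-\varepsilon\le v'_h\le v_h$ for all $h\ge1$.*

**Further consequences.** We close the section with three consequences of the method, proved in Appendices E–G. The first says that finite-horizon and discounted values agree to within $\varepsilon$ outside $O(n^2/\varepsilon)$ dyadic scales.

**Corollary 9.** *Let $\bar v_N$ be the optimal expected average cost over the first $N$ steps. Then*
$$\sum_{i\ge0}\ \max_{2^i\le N<2^{i+1}}\|\bar v_N-v_N\|_\infty\le4n(2n+1).$$

In communicating MDPs, $v_h$ tends to a constant $\bar c$, and the informative quantity is the *relative value* $h(v_h-\bar c)$. It obeys the same law.

**Proposition 10.** *Suppose that, for some scalars $\bar c$ and $B$, the vector $u_h=h(v_h-\bar c)$ satisfies $\|u_h\|_\infty\le B$ for all $h\ge1$. Then $\operatorname{Var}(u(s))\le2B(2n+1)$ for every state $s$.*

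Finally, Lemma 2 does not need a finite state space. In a partially observable MDP (POMDP), the normalized value converges (Rosenberg et al., 2002), but no algorithm approximates the limit (Madani et al., 2003). The number of large falls on the way can still be bounded explicitly.

**Proposition 11.** *Consider a reward-maximizing POMDP with $n$ hidden states, finitely many actions and signals, and rewards in $[0,1]$. Let $\varepsilon\in(0,1)$ and $1\le h_1<h_1'\le h_2<h'_2\le\dots\le h_N<h'_N$. Suppose that for each $i$ some initial belief $\mu_i$ satisfies $v_{h_i}(\mu_i)-v_{h_i'}(\mu_i)\ge\varepsilon$. Then $N\le(9/\varepsilon)^n$.*

## 5 Robust Markov Decision Processes

The upper bound follows from the one-player case.

*Proof of Theorem C, part 1.* Each of the $m^n$ positional agent policies $\sigma$ induces an RMC with value $v_h^\sigma$, and $v_h(s)=\min_\sigma v_h^\sigma(s)$. Hence
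$$|v_h(s)-v_{h'}(s)|\le\sum_\sigma|v^\sigma_h(s)-v^\sigma_{h'}(s)|.$$
Apply Theorem A to each $\sigma$. ∎

For the lower bound, fix $k\ge1$ and $\varepsilon\in(0,1/2)$, and set
$$K=\lceil2/\varepsilon\rceil,\qquad \kappa_j=K^{-2^{k+1-j}}\quad(1\le j\le k),\qquad r=\frac{K^{-2^{k+1}-1}}{2k+1}.$$
Given $x_0\in(0,1]$ and $y_0=1$, define
$$x_j=\min(x_{j-1},\kappa_jy_{j-1}),\qquad y_j=\max(x_{j-1},\kappa_jy_{j-1}).\tag{3}$$
Each step folds the logarithm of the ratio $y/x$ about the midpoint of its range.

**Lemma 12.** *Let $x_0=K^{-2i}$ with $i\in\{1,\dots,2^k\}$. Then $y_k/x_k=1$ if $i$ is odd, and $y_k/x_k=K^2$ if $i$ is even.*

*Proof.* Put $z_j=\frac12\log_K(y_j/x_j)$. Then $z_0=i$ and $z_j=|z_{j-1}-2^{k-j}|$. By induction, $z_j$ is an integer in $[0,2^{k-j}]$. Only the last step changes its parity. Thus $z_k\in\{0,1\}$ and $z_k\equiv i+1\pmod 2$. ∎

**The construction.** The RMDP has a hub $o$ and two copies, indexed by $e\in\{0,1\}$, of a circuit for (3). Copy $e$ pulls the value of the hub towards $e$. In the table, $j$ ranges over $1,\dots,k$.

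| State | Cost | Transition |
|---|---|---|
| $o$ | $0$ | to $Y_k^1$ with probability $\frac1{K+1}$, otherwise to $X_k^0$ |
| $X_0^e$ | $e$ | to $o$ with probability $r$, otherwise stays |
| $Y_0^e$ | $e$ | absorbing |
| $Z_j^e$ | $0$ | to $Y_{j-1}^e$ with probability $\kappa_j$, otherwise to $o$ |
| $X_j^e,\ Y_j^e$ | $0$ | the owner chooses between $X_{j-1}^e$ and $Z_j^e$ |

The agent owns $X_j^1$ and $Y_j^0$, where it has two deterministic actions. The environment owns $X_j^0$ and $Y_j^1$, where the uncertainty set is a ball of radius $1$ on the two successors. All other radii are $0$. At states that the agent does not own, its two actions coincide. There are $6k+5$ states.

The horizon supplies the input $x_0$ through the two slow states $X_0^e$. We examine the horizons
$$h_i=1+\frac{K^{2i}-1}{r},\qquad i=1,\dots,2^k .$$

**Lemma 13.** *Let $x_k$ and $y_k$ be obtained from $x_0=K^{-2i}$ by (3). Then*
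$$\Big|v_{h_i}(o)-\frac{y_k}{y_k+Kx_k}\Big|\le\frac1K .$$

**Proof sketch.** Write $\theta=v_{h_i}(o)$. Up to negligible discounting errors, $X_j^e$ has value $\theta+x_j(e-\theta)$ and $Y_j^e$ has value $\theta+y_j(e-\theta)$. The equation at the hub then reads $y_k(1-\theta)\approx Kx_k\theta$. The full proof is in Appendix H. ∎

*Proof of Theorem C, part 2.* By Lemmas 12 and 13, $v_{h_i}(o)$ is within $1/K$ of $1/(K+1)$ for odd $i$, and within $1/K$ of $K/(K+1)$ for even $i$. The claim follows from $2/K\le\varepsilon$. ∎

These swings produce exponentially many active scales. For $\varepsilon=1/8$ we have $K=16$ and $2<h_{i+1}/h_i\le257$. Each interval $[h_i,h_{i+1}]$ is covered by ten dyadic scales, and each scale meets at most two of these intervals. The value changes by at least $3/4$ across each interval, so at least $(2^k-1)/2$ scales are $\frac3{40}$-active at $o$.

Combining the construction with Theorem A shows that Theorem B also fails for RMDPs.

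**Corollary 14.** *Take the RMDP above with $\varepsilon=1/8$. Suppose that a set of finite-memory agent policies contains, for every horizon, a policy that is $\frac12$-optimal at $o$. Then its members have at least $(2^k-1)/(12n)$ memory states in total.*

*Proof.* We may assume that the set is finite. Let its members have $M_1,\dots,M_N$ memory states. Fixing the $j$-th member gives an RMC on $nM_j$ pairs of a state and a memory state. By Theorem A, its worst-case value from $o$ has variation at most $2nM_j+1\le3nM_j$.

Let $\varphi(h)$ be the minimum of these $N$ values. Then $\operatorname{Var}(\varphi)\le3n\sum_jM_j$. Since $v_h(o)\le\varphi(h)\le v_h(o)+\frac12$, we have $\varphi(h_i)\le5/8$ for odd $i$ and $\varphi(h_i)\ge7/8$ for even $i$. Hence $\operatorname{Var}(\varphi)\ge(2^k-1)/4$. ∎

## 6 Conclusion

With one decision maker, the number of states alone controls how much the value can move as the discount factor varies, and polynomially many simple policies serve all discount factors. With two decision makers, both quantities can be exponential, already for two-action $L_\infty$ RMDPs.

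Three questions remain open here. Can the cover in Theorem B be made positional? Can it be computed in strongly polynomial time for $L_\infty$ RMCs? What is the true dependence on $n$ in Proposition 11?

## Appendix A. Proof of Lemma 1

(a) Put $A_h=I-(h-1)Q=h(I-\gamma P)$. Then $R_h=(1-\gamma)\sum_{t\ge0}\gamma^tP^t$, so $R_h$ is stochastic and $v_h^\tau=R_hc$. Since $c=A_{h'}v^\tau_{h'}$,
$$v_h^\tau-v_{h'}^\tau=R_h(A_{h'}-A_h)v^\tau_{h'}=-(h'-h)R_hQv_{h'}^\tau .$$

(b) We have $P-A_h=hQ$, and therefore $hR_hQ=R_hP-I$. The matrix $R_hP$ is stochastic, so $(R_hPx)(s)\le\max_{s'}x(s')$.

(c) The entries of $v^\tau_{h'}$ lie in $[0,1]$. Applying (b) to $\pm v^\tau_{h'}$ gives $\|R_hQv_{h'}^\tau\|_\infty\le1/h$, and (a) gives the first bound. Taking the maximum over $\tau$ at each state gives the second. ∎

## Appendix B. Proof of Proposition 5

Let $p,q\ge1$ with $p+q+1=n$, and let $K>1$. Put $t_i=i(q+1)$ and $t_{ij}=(i-1)(q+1)+j$. The MDP has the following states.

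- An absorbing state of cost $0$.
- States $G_1,\dots,G_p$ of cost $1$. State $G_i$ moves to the absorbing state with probability $K^{-t_i}$ and otherwise stays.
- States $W_1,\dots,W_q$ of cost $0$. At $W_j$ the maximizer chooses an index $i$, then moves to $G_i$ with probability $K^{-t_{ij}}$ and otherwise stays.

At the horizon $h=1+K^\xi$, Lemma 1(a) gives
$$v_h(G_i)=\frac1{1+K^{\xi-t_i}},\qquad v_h(W_j)=\max_i\frac{v_h(G_i)}{1+K^{t_{ij}-\xi}} .$$
Let $\xi$ run through $\frac12,\frac32,\dots,p(q+1)+\frac12$, and let $K\to\infty$. Then $v_h(G_i)$ tends to $1$ if $\xi<t_i$, and to $0$ otherwise. Likewise, $v_h(W_j)$ tends to $1$ if $t_{ij}<\xi<t_i$ for some $i$, and to $0$ otherwise.

For $q=1$, the limiting values at $W_1$ alternate between $0$ and $1$, with $2p=2n-4$ changes. For general $q$, every integer in $[1,p(q+1)]$ equals some $t_i$ or $t_{ij}$. So at each of the $p(q+1)$ steps, some limiting coordinate changes by $1$. Choosing $p=\lfloor n/2\rfloor$ gives $p(q+1)=\lfloor n^2/4\rfloor$. ∎

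## Appendix C. Proof of Lemma 7

**1. The stopping problem.** The right side of
$$w(s)=\max\Big\{\ell(s),\ \max_{(c,p)\in\mathcal U(s)}p^\top w-\frac\eta b\Big\}\tag{4}$$
defines a monotone map from $[0,1]^n$ to itself. By the Knaster–Tarski theorem, (4) has a solution $w\in[0,1]^n$. Let $F=\{s:w(s)=\ell(s)\}$, and let $\rho(s)$ attain the inner maximum.

Under $\rho$, the process $w(s_{t\wedge T})-(\eta/b)(t\wedge T)$ is a martingale. Hence $(\eta/b)\,\mathbb E[t\wedge T]\le1$ for all $t$, which gives $\mathbb E[T]\le b/\eta$. Letting $t\to\infty$, we obtain
$$\mathbb E[\ell(s_T)]=w(s)+(\eta/b)\,\mathbb E[T]\ge w(s).$$

**2. Comparison with the value.** It remains to prove that $w\ge v_b-2\eta$. Let $\tau$ be optimal at horizon $b$, with $Q$ and $R_h$ as in Lemma 1. Let $s^*$ maximize $v_b-w$. Equation (4) gives $Qw\le\eta/b$. By Lemma 1(b) and the stochasticity of $R_h$,
$$(R_hQv_b)(s^*)=\big(R_hQ(v_b-w)\big)(s^*)+(R_hQw)(s^*)\le0+\eta/b .$$
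For every $h\in[1,b]$, Lemma 1(a) now gives
$$v_h^\tau(s^*)\ge v_b(s^*)-(b-h)\,\eta/b\ge v_b(s^*)-\eta .$$
Thus $g_b(s^*)\ge v_b(s^*)-\eta$, and so $w(s^*)\ge\ell(s^*)\ge v_b(s^*)-2\eta$. By the choice of $s^*$, the inequality $v_b-w\le2\eta$ holds at every state. ∎

## Appendix D. Proof of Theorem B and Corollary 8

Put $\eta=\varepsilon/4$ and $\ell_h(s)=\eta\lfloor g_h(s)/\eta\rfloor$.

**1. Policies that secure a level.** Fix a state $s$ and an integer $j\in[0,1/\eta]$ for which $J_{s,j}=\{h:g_h(s)\ge j\eta\}$ is nonempty. The sets of positional policies
$$\Big\{\tau:\min_{1\le h'\le h}v_{h'}^\tau(s)\ge j\eta\Big\},\qquad h\in J_{s,j},$$
are nonempty, compact and nested. They therefore have a common element $\tau_{s,j}$, which satisfies
$$v_h^{\tau_{s,j}}(s)\ge j\eta\qquad\text{for all }h\in J_{s,j}.\tag{5}$$

**2. Partition of the horizons.** Let $V(h)$ be the variation of the vector $v$ on $[1,h]$. It is nondecreasing and, by Theorem A, at most $n(2n+1)$. Each of the $n$ functions $h\mapsto\ell_h(s)$ is nonincreasing and takes at most $1/\eta+1$ values.

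Hence $[1,\infty)$ splits into $O(n^2/\eta)$ intervals on which $\lfloor V(h)/\eta\rfloor$ and $\ell_h$ are both constant. For $h,h'$ in the same interval, $\|v_h-v_{h'}\|_\infty\le\eta$.

Fix one such interval $J$. Let $\ell$ be the value of $\ell_h$ on $J$, let $b_0=\inf J$, and choose $b\in J$ with $b\le2b_0$.

**3. Long horizons.** Apply Lemma 7 to $b$ and $\ell$. Consider the one-switch policy that follows $\rho$ until time $T$ and then follows $\tau_{s_T,\,\ell(s_T)/\eta}$.

Let $h\in J$ with $h\ge b/\eta^2$. Costs are nonnegative, so by (5) the value of this policy from $s$ is at least $\mathbb E[\gamma^T\ell(s_T)]$. Since $\gamma^T\ge1-T/h$ and $0\le\ell\le1$,
$$\mathbb E[\gamma^T\ell(s_T)]\ \ge\ \mathbb E[\ell(s_T)]-\frac{\mathbb E[T]}h\ \ge\ v_b(s)-3\eta\ \ge\ v_h(s)-4\eta .$$

**4. Short horizons.** The remaining horizons of $J$ lie in $[b_0,2b_0/\eta^2]$. By Lemma 1(c), a positional policy that is optimal at $h$ is $2\eta$-optimal throughout $[h,(1+\eta)h]$. So $O(\eta^{-1}\log(2/\eta))$ positional policies serve these horizons.

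**5. Counting.** Summing over all intervals gives an $\varepsilon$-cover of size $O(n^2\varepsilon^{-2}\log(2/\varepsilon))$. This proves Theorem B.

The cover is assembled from the policies of step 4, one policy $\rho$ per interval, and at most $n(1/\eta+1)$ policies $\tau_{s,j}$. In all, these are $O(n^2\varepsilon^{-2}\log(2/\varepsilon))$ positional policies. Let $\mathcal U'(s)$ consist of their choices at $s$. Every member of the cover is then available in the restricted model, so $v'_h\ge v_h-\varepsilon$. Restricting the choices cannot increase the value, and Corollary 8 follows. ∎

## Appendix E. Proof of Corollary 9

We use the comparison between finite-horizon and discounted values from Neyman (2003). Put $E_N=\|\bar v_N-v_N\|_\infty$ and $\Delta_j=\|v_j-v_{j-1}\|_\infty$. Backward induction gives $\bar v_1=v_1$ and $\bar v_N=\mathcal T_N\bar v_{N-1}$. By contraction,
$$NE_N\le(N-1)(E_{N-1}+\Delta_N),\qquad\text{so}\qquad E_N\le\frac1N\sum_{j=2}^Nj\Delta_j .$$
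Consequently,
$$\sum_{i\ge0}\ \max_{2^i\le N<2^{i+1}}E_N\ \le\ \sum_{j\ge2}j\Delta_j\sum_{i:\,2^{i+1}>j}2^{-i}\ \le\ 4\sum_{j\ge2}\Delta_j\ \le\ 4\operatorname{Var}(v).$$
Theorem A completes the proof. ∎

## Appendix F. Proof of Proposition 10

The vector $u_h$ is the optimal unnormalized discounted value after $\bar c$ is subtracted from all costs. Take $h_0\le h_1<h_2$, with discount factors $\gamma_0\le\gamma_1<\gamma_2$. Let $c$ and $P$ be the shifted cost vector and the transition matrix of a policy that is optimal at $h_1$. Then
$$u_{h_1}=c+\gamma_1Pu_{h_1},\qquad u_{h_i}\ge c+\gamma_iPu_{h_i}\quad(i=0,2).$$
With $d=u_{h_1}-u_{h_2}$, these relations give
$$(I-\gamma_2P)\,d\le-(\gamma_2-\gamma_1)Pu_{h_1},\qquad (I-\gamma_0P)(u_{h_0}-u_{h_1})\ge-(\gamma_1-\gamma_0)Pu_{h_1}.$$
Combine them and multiply by the nonnegative matrix $(I-\gamma_0P)^{-1}$:
$$u_{h_0}-u_{h_1}\ \ge\ \frac{\gamma_1-\gamma_0}{\gamma_2-\gamma_1}\Big(d-(\gamma_2-\gamma_0)(I-\gamma_0P)^{-1}Pd\Big).$$
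Suppose that $d$ attains a positive maximum $D$ at $s$. The bracket at $s$ is at least $D\big(1-\frac{\gamma_2-\gamma_0}{1-\gamma_0}\big)>0$. So $u_{h_1}(s)$ is the minimum of $u_{h_0}(s)$ over $h_0\le h_1$.

The proof of Lemma 4 therefore applies to $u$, with a potential that takes values in $[-nB,nB]$. The decreases at any state add up to at most $2nB$, and the increases to at most $2nB+2B$. ∎

## Appendix G. Proof of Proposition 11

**1. Lemma 2 on beliefs.** The POMDP is equivalent to an MDP on the belief space $\Delta(\mathcal S)$ with finitely many actions and finitely supported transitions. This MDP has an optimal positional policy at every horizon. The proofs of Lemmas 1 and 2 apply to it without change, with bounded functions in place of vectors and suprema in place of maxima over states.

Let $h<h'$ and $d=v_h-v_{h'}$, and suppose that $D=\sup_\mu d(\mu)\ge\varepsilon$. Apply (1) with middle horizon $h$ and last horizon $h'$. If $d(\mu)\ge(1-1/h')D$, the bracket in (1) is nonnegative for every $h_0\in[1,h]$. Thus the running minimum satisfies $f_h(\mu)=v_h(\mu)$ at every such belief. Letting $d(\mu)$ approach $D$ gives
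$$\sup_\mu\big(f_h(\mu)-f_{h'}(\mu)\big)\ge\varepsilon.\tag{6}$$

**2. A finite potential.** The payoff of a fixed POMDP policy is linear in the initial belief, with coefficients in $[0,1]$. Hence $v_h$ and $f_h$ are $\frac12$-Lipschitz in the $\ell_1$ norm, and $f_h-f_{h'}$ is $1$-Lipschitz.

Let $\mathcal N$ be a maximal $\varepsilon/2$-separated subset of $\Delta(\mathcal S)$ in this norm. The simplex has dimension $n-1$ and diameter at most $2$, so comparing volumes gives
$$|\mathcal N|\le(1+8/\varepsilon)^{n-1}\le(9/\varepsilon)^{n-1}.$$
By (6), some $\mu\in\mathcal N$ satisfies $f_h(\mu)-f_{h'}(\mu)\ge\varepsilon/2$. The nonincreasing potential $\sum_{\mu\in\mathcal N}f_h(\mu)\in[0,|\mathcal N|]$ therefore loses at least $\varepsilon/2$ on each interval $[h_i,h_i']$. It follows that $N\le2|\mathcal N|/\varepsilon\le(9/\varepsilon)^n$. ∎

## Appendix H. Proof of Lemma 13

Write $h=h_i$, $v=v_h$ and $\theta=v(o)$. Define $L^e(\xi)=\theta+\xi(e-\theta)$. Since $\theta\in[0,1]$, the function $L^1$ is nondecreasing and $L^0$ is nonincreasing.

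**1. Inputs.** The absorbing states have $v(Y_0^e)=e=L^e(y_0)$. The Bellman equation at $X_0^e$ reads
$$v(X_0^e)=e+(h-1)\,r\,\big(\theta-v(X_0^e)\big).$$
Because $1+(h-1)r=K^{2i}=1/x_0$, this gives $v(X_0^e)=L^e(x_0)$.

**2. Gates.** We prove by induction on $j$ that
$$|v(X_j^e)-L^e(x_j)|\le\frac{2j}h,\qquad|v(Y_j^e)-L^e(y_j)|\le\frac{2j}h.\tag{7}$$
The case $j=0$ is step 1. At a state of cost $0$, the value is $1-1/h$ times an average, a minimum or a maximum of successor values. Omitting the factor $1-1/h$ changes it by at most $1/h$. Since
$$\kappa_jL^e(y_{j-1})+(1-\kappa_j)\theta=L^e(\kappa_jy_{j-1}),$$
the induction hypothesis gives $|v(Z_j^e)-L^e(\kappa_jy_{j-1})|\le(2j-1)/h$.

The agent minimizes at $X_j^1$, where $L^1$ is nondecreasing. The environment maximizes at $X_j^0$, where $L^0$ is nonincreasing. In both cases, applying the owner's operation to $L^e(x_{j-1})$ and $L^e(\kappa_jy_{j-1})$ gives $L^e(x_j)$. At $Y_j^e$ the owners are reversed, and the result is $L^e(y_j)$. Minimum and maximum are $1$-Lipschitz in the maximum norm, so (7) follows.

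**3. The hub.** The Bellman equation at $o$ and (7) give
$$\Big|\theta-\frac{L^1(y_k)+KL^0(x_k)}{K+1}\Big|\le\frac{2k+1}h .$$
Equivalently,
$$\big|(y_k+Kx_k)\,\theta-y_k\big|\le\frac{(K+1)(2k+1)}h .$$
By (3), $y_k\ge\prod_{j=1}^k\kappa_j=K^{2-2^{k+1}}$. Also $1/h\le r$. Dividing by $y_k+Kx_k\ge y_k$, we conclude that
$$\Big|\theta-\frac{y_k}{y_k+Kx_k}\Big|\ \le\ (K+1)(2k+1)\,r\,K^{2^{k+1}-2}\ =\ \frac{K+1}{K^3}\ \le\ \frac1K .\qquad∎$$
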